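# On the Width and Size of Graph Refutations for Relational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sharpen the completeness theorem for the graph refutation calculus of Veloso and Veloso. Every null basic slice has a refutation with at most two open slices at each stage, and one open slice does not suffice. A refutation with $\ell$ expansions of arbitrary arity can be made binary, with size polynomial in the input and in a tower of $O(\ell)$ twos. A tower of linear height is unavoidable, even for inclusions between relational terms. More generally, for every $k\ge2$, arity $k+1$ gives a non-elementary speed-up over arity $k$, although slices may have any number of nodes. On the other hand, after a linear-size change of the initial basic slice, using three fresh names, the original rules polynomially simulate the function-free first-order sequent calculus with cut.

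## 1 Introduction

We strengthen the correctness theorem for the graph refutation calculus of Veloso and Veloso [1], by determining how many cases a refutation must keep open and how large it may have to be.

Graph calculi reason about binary relations by drawing them [3, 4, 5]. In [1], an inclusion $L\sqsubseteq K$ is turned into a drawing of the difference of $L$ and $K$, which is then converted to a basic graph: a finite set of slices. The expansion rule splits a slice into two cases, according to whether some freely chosen slice holds at a pair of its nodes. Theorem 4.1 of [1] says that a basic graph is *null* (empty in all models) exactly when expansions lead to slices that are all *zero* (visibly inconsistent). The calculus was later extended to slices of any arity [2], and there is now also a complete diagrammatic algebra for first-order logic [6]. These completeness theorems do not bound the resources that a proof needs.

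Put $\mathrm{tw}(0)=0$ and $\mathrm{tw}(n+1)=2^{\mathrm{tw}(n)}$. For the basic slices $S$ of [1], we prove the following.

- **Width.** If $S$ is null, it has a refutation with at most two non-zero slices at each stage. The number two is optimal.
- **Size.** If $\ell$ expansions of any arity refute $S$, then the original rules refute it in size polynomial in $|S|\cdot\mathrm{tw}(2\ell+1)$. A tower of linear height is necessary. For one fixed relational term $H$, the inclusions $H\sqsubseteq q;e^n;\top$ have refutations with $O(n)$ expansions of arity at most three, while for large $n$ every derivation in the calculus of [1] contains at least $\mathrm{tw}(n-2)$ distinct labels. The same gap separates arities $k$ and $k+1$ for every $k\ge2$, with a label in place of the term $H$.
- **Efficiency.** There is a slice $S^\sharp$ of linear size, with three fresh names, that is null exactly when $S$ is. The original rules refute it, with two open slices, in size polynomial in any function-free sequent proof that $S$ is null.

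The lower bound is the main technical result. It restricts neither the number of nodes in a slice nor the nesting of complements, and it survives the addition of finitely many valid rewriting laws.

Section 2 illustrates the ideas and Section 3 fixes the language. Section 4 proves the strengthened correctness theorem, and Section 5 proves the lower bound. Section 6 treats hypotheses. Section 7 compares the results with earlier work.

## 2 Motivation: cases and lemmas

We begin with two informal examples, one for width and one for size.

**Example 2.1.** A refutation is a tree of cases, and exploring it from the root may leave many cases pending. One can work from the leaves instead. Given a leaf $D$, ask whether $D$ occurs anywhere in the model. The positive answer is inconsistent at once, and the negative answer is recorded as an arc. When both children of a case have been recorded, ask the same question about that case. The positive answer now fails after one more split. So at most two cases are open at any time.

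**Example 2.2.** Let $R(x,y,z)$ stand for $z=y+2^x$, given by its recursion in $x$. If a set $Y$ contains $0$ and is closed under successor, then so is
$$Y'=\{x:\ \forall y\in Y\ \exists z\in Y\ R(x,y,z)\}.$$
Moreover, $x\mapsto 2^x$ maps $Y'$ into $Y$. Thus $n$ lemmas show that $\mathrm{tw}(n)$ exists. This argument goes back to Gentzen, Solovay and Orevkov (see [11, 12, 13]).

Now suppose that successors are produced by $k+1$ auxiliary elements, called keys, which act in turn on the numbers linked to them. The lemmas must then mention all the keys. Any $k$ elements miss some sort of key, so they generate only boundedly many numbers. We will show that this prevents lemmas of arity $k$, however complicated, from giving a short proof.

## 3 Graph Language

This section recalls the language of [1], with slices of any arity as in [2].

### 3.1 Syntax and semantics

Each relation name has a positive arity. The *basic* objects are defined by mutual recursion.

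- **(L)** A *label* is a name or $\overline T$, where $T$ is a slice.
- **(a)** An *arc* $L(\bar u)$ consists of a label and a list of nodes whose length is the arity of the label.
- **(D)** A *draft* is a finite non-empty set of nodes with a finite set of arcs over it.
- **(S)** A *slice* $T$ is a draft with a list of its nodes, called *ports*. The list may be empty or have repetitions. Its length is the arity of $T$ and of $\overline T$.
- **(G)** A *graph* is a finite set of slices of the same arity.

As in [1], we take slices up to isomorphism and identify a slice with its singleton graph. A slice $T$ is *embedded* in $D$ if $\overline T$ labels an arc of $D$ or of a slice embedded in $D$. An object has *level* $k$ if all arities in it are at most $k$, and is *binary* if they all equal $2$. Its *size* $|\cdot|$ is the number of symbols needed to write it in full, a node or name counting as one symbol.

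A *model* interprets the names as relations on a non-empty set. An assignment $g$ *satisfies* a draft if $g\bar u$ belongs to the relation of $L$, for every arc $L(\bar u)$. The *extension* of a slice $T$ consists of the values of its ports under satisfying assignments, and $\overline T$ denotes the complement. A draft or slice is *null* if no assignment in any model satisfies it.

The general labels of [1] are built from binary names, slices and graphs by the constants $\bot,\top,\mathsf I,\mathsf D$ and the operations $\overline{\phantom L},{}^\smile,\sqcap,\sqcup,;,\dagger$. They may occur on arcs. Those without slices and graphs are the *relational terms*. The *difference slice* of $L\sqsubseteq K$ has parallel arcs $L$ and $\overline K$ between its two ports, so it is null exactly when the inclusion is valid.

Write $[L]$ for the slice consisting of one arc $L$ on distinct ports. The *conversion rules* of [1] apply in any context, and make the following replacements.

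- **(C1)** $\bot,\top,\mathsf I,\mathsf D,L^\smile,L\sqcap K,L\sqcup K$ become the evident graphs in which every node is a port. In particular, $\mathsf I$ becomes the arcless one-node binary slice, which we also call $\mathsf I$.
- **(C2)** $\overline{\overline L}$ becomes $L$, and $\overline r$ becomes $\overline{[r]}$ for a name $r$. De Morgan's laws apply to a complemented graph, and to a complemented slice whose nodes are its two ports. (The ports must be distinct for this last rule to be sound.)
- **(C3)** $L;K$ becomes the path with arcs $L$ and $K$, and $L\dagger K$ becomes $[\overline T]$, where $T$ is the path with arcs $\overline L$ and $\overline K$.
- **(C4)** $S+G(u,v)$ becomes $\{S\oplus_{u,v}T: T\in G\}$ for a graph $G$, in the notation of 3.2.

These rules convert each difference slice to an equivalent basic graph [1, Proposition 4.1]. In 3.2 and in Sections 4 and 6, all objects are basic.

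### 3.2 Concepts and constructions

A *morphism* $D\to E$ is a map of nodes that preserves arcs; it ignores ports. A draft $D$ is *zero* if, for some slice $T$ with ports $\bar x$, there is a morphism $\theta:T\to D$ such that $\overline T(\theta\bar x)$ is an arc of $D$. A slice is zero if its draft is, and a graph is zero if all its slices are.

We write $D+L(\bar u)$ for the result of adding an arc. The *gluing* $D\oplus_{\bar u}T$ is the disjoint union of $D$ and $T$ with each port of $T$ identified with the corresponding entry of $\bar u$. The *expansion* of $D$ by $T$ at $\bar u$ has the two *sides*
$$D\oplus_{\bar u}T\quad\text{(positive)},\qquad D+\overline T(\bar u)\quad\text{(negative)}.$$
When $D$ is a slice, both sides inherit its ports.

**Lemma 3.1.**

1. A zero draft is null. A draft is null if both sides of one of its expansions are.
2. Let $\theta:D\to E$ be a morphism. If $D$ is zero, so is $E$. Each side of the expansion of $D$ by $T$ at $\bar u$ has a morphism to the corresponding side for $E$ at $\theta\bar u$.
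3. Substituting a label for a name of the same arity, throughout, preserves morphisms, zero drafts and expansions.

*Proof.* If $g$ satisfied a zero draft, then $g\theta$ would satisfy $T$, against the arc $\overline T(\theta\bar x)$. If $g$ satisfies $D$, then it extends to the positive side or satisfies the negative side, according to whether $g\bar u$ is in the extension of $T$. Part 2 follows by composing morphisms. Part 3 holds because substitution changes only the labels, and does so uniformly. ∎

We use three abbreviations.

- $L^c:=\overline{[L]}$. Expansion by $[L]$ at $\bar u$ adds either $L(\bar u)$ or $L^c(\bar u)$, and a draft with both arcs is zero.
- $T^+:=(\overline T)^c$. This is a basic label equivalent to the slice $T$.
- $D^\bullet$ is the binary slice obtained from a draft $D$ by adding one isolated node, which serves as both ports. A loop labelled $\overline{D^\bullet}$ says that $D$ is satisfied nowhere.

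We next relate slices to formulas. Our formulas use names, $=,\neg,\wedge,\exists$, and no function symbols. Let $v(\varphi)$ list the free *occurrences* of variables in $\varphi$, from left to right. We define a slice $T_\varphi$ with one port for each such occurrence.

- For atoms, $T_{r(\bar x)}=[r]$ and $T_{x=y}=\mathsf I$.
- $T_{\neg\varphi}=[\overline{T_\varphi}]$, and $T_{\varphi\wedge\psi}$ is the disjoint union of $T_\varphi$ and $T_\psi$.
- $T_{\exists x\varphi}$ comes from $T_\varphi$ by identifying the ports for $x$ with one new node and removing them from the port list.

Substituting one free variable for another changes $v(\varphi)$ but not $T_\varphi$.

Conversely, let $T$ have nodes $\bar y$ and ports $y_{i_1},\dots,y_{i_j}$. Its formula is
$$\varphi_T(\bar x):=\exists\bar y\,\Big(x_1=y_{i_1}\wedge\dots\wedge x_j=y_{i_j}\wedge\bigwedge\text{arcs}\Big).$$
Here an arc $\overline U(\bar u)$ is read as $\neg\varphi_U(\bar u)$, and an empty conjunction as $y_1=y_1$. Each $x_i$ occurs exactly once, so induction gives $T_{\varphi_T}=T$.

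## 4 Refutation Calculus

We now turn to refutations: their width (in 4.1), their size (in 4.2), and the effect of pairing (in 4.3).

A *refutation* of a slice $S$ is a sequence of graphs from $\{S\}$ to a zero graph, where each step replaces a slice by the two sides of an expansion. A slice is *open* if it is not zero. The *width* of a refutation is the largest number of open slices in one of its graphs. Binary refutations use only the rule (Exp) of [1].

### 4.1 Certificates and width

It is convenient to allow reuse of refuted drafts. Call a draft *settled* by a list of drafts if it is zero or receives a morphism from a member of the list. A *certificate* for $D$ is a list of drafts, called *lines*, ending with $D$, such that each line

- is settled by the earlier lines, or
- has an expansion whose two sides are settled by the earlier lines.

The size and level of a certificate take both the lines and the expansion slices into account.

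A refutation gives a certificate of polynomial size: list the expanded slices in reverse order. The next lemma follows the natural-model argument of [1], keeping track of the slices used.

**Lemma 4.1.** A null draft $D$ has a certificate that expands only by slices embedded in $D$. This certificate has level $k$, or is binary, if $D$ is so.

*Proof.* Suppose that $D$ has no certificate using only these slices. If a draft has none, then it is not zero, and each of its expansions by such a slice has a side that has none. By dovetailing, we obtain a chain $D=D_0\to D_1\to\cdots$ of non-zero drafts in which, for every embedded $T$, the image of every list of nodes of the right length is eventually expanded by $T$.

Let $\Sigma$ be the co-limit of the chain. It is not zero, since a finite witness would already appear in some $D_i$. Take the model whose elements are the nodes of $\Sigma$, with each name interpreted by its arcs.

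We claim that, for embedded $T$, the arc $\overline T(\bar u)$ is in $\Sigma$ exactly when $\bar u$ is outside the extension of $T$. By induction on $|T|$, we may assume that the assignments satisfying $T$ are the morphisms $T\to\Sigma$. If the arc is present, no such morphism sends the ports to $\bar u$, as $\Sigma$ is not zero. If it is absent, then $T$ was glued at $\bar u$, so some morphism does.

By the claim, $D\to\Sigma$ is a satisfying assignment. Hence $D$ is not null. ∎

**Proposition 4.1 (Narrowing).** A certificate for a binary slice $S$, with $t$ lines and size $m$, gives a refutation of $S$ of width at most $2$, with at most $2t$ expansions and size $m^{O(1)}$. The refutation is binary, or has level $k\ge2$, if the certificate does.

*Proof.* Let the lines be $D_1,\dots,D_t$. Fix a node $x$ of $S$, and put $S_0=S$ and $S_i=S_{i-1}+\overline{D_i^\bullet}(x,x)$.

A draft $E$ is zero if it receives a morphism from $S_{i-1}$ and also one from a draft settled by $D_1,\dots,D_{i-1}$. Indeed, either Lemma 3.1(2) applies, or there is a morphism $D_j\to E$ with $j<i$. The latter extends to $D_j^\bullet$ by sending the port to the image of $x$.

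Suppose that $S_{i-1}$ is the only open slice. Expand it by $D_i^\bullet$ at $(x,x)$. The negative side is $S_i$, and the positive side is the disjoint union of $S_{i-1}$ and $D_i$. If $D_i$ is settled, this union is zero. Otherwise, apply to the union the expansion that justifies $D_i$; both sides are zero by the previous paragraph. Thus only $S_i$ can remain open.

Finally, $S_t$ is zero, because $D_t$ is the draft of $S$. ∎

**Proposition 4.2.** Some null binary slice has no refutation of width at most $1$, at any level.

*Proof.* Take binary names $p,q$. For $L\in\{p,p^c\}$ and $K\in\{q,q^c\}$, let $T_{LK}$ be the one-node binary slice with loops $L$ and $K$. The one-node binary slice $S$ with the four loops $\overline{T_{LK}}$ is null.

Consider the lattice with bounds $0,1$ and four incomparable elements $\alpha,\alpha',\beta,\beta'$, where $'$ is an involution exchanging $0$ and $1$. Give $p$ the weight $\alpha$, $q$ the weight $\beta$, and other names the weight $1$. The weight of a draft or slice is the meet of the weights of its arc labels. If $T$ has weight $\gamma$, then $\overline T$ has weight $\gamma'$.

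A zero draft has all the arc labels of some $T$, as well as $\overline T$, so its weight is $0$. Each $T_{LK}$ has weight $0$, so $S$ has weight $1$. When a slice of weight $1$ is expanded, its sides have distinct weights $\gamma$ and $\gamma'$. At width $1$, one side is zero, so the other has weight $1$. Hence an open slice always remains. ∎

### 4.2 Sequent proofs and size

Let LK be the sequent calculus with cut for our formulas. Its initial sequents are $\varphi\vdash\varphi$, $\ \vdash x=x$, and $x=y,\alpha[x/z]\vdash\alpha[y/z]$ for atomic $\alpha$. Proofs need not be trees.

**Proposition 4.3 (Simulation).** For a binary slice $S$, LK proofs of $\varphi_S(x,y)\vdash$ and certificates for $S$ of unrestricted level translate into each other with polynomial increase in size.

*Proof.* Given a proof, assign a draft to each sequent as follows. Start with the free variables of the whole proof as nodes. Add $\overline{T_\psi}(v(\psi))$ for each $\psi$ on the right, and glue $T_\psi$ at $v(\psi)$ for each $\psi$ on the left. Initial sequents give zero drafts. The rules are handled as follows.

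- *Structural rules and left rules.* The draft of the premise has a morphism to that of the conclusion. For $\exists$-left, send the eigenvariable to the quantified node.
- *Cut on $\psi$.* Expand by $T_\psi$ at $v(\psi)$. The premises settle the two sides.
- *Right rule for $\neg\psi$.* Expand in the same way. The premise settles the positive side, and the negative side is zero.
- *Right rule for $\exists x\psi$, with witness $y$.* Expand by $T_\psi$ at $v(\psi[y/x])$. The positive side is zero, and the premise settles the negative side.
- *Right rule for $\psi\wedge\chi$.* Expand by $T_\psi$. Take the positive side as an extra line and expand it by $T_\chi$. The premises settle the negative sides, and the last positive side is zero.

Since $T_{\varphi_S}=S$, the last draft is $S$ with some isolated nodes, and it settles $S$.

Conversely, let $\delta_D$ be the existential closure of the conjunction of the arcs of $D$. A morphism $D\to E$ supplies witnesses for a proof of $\delta_E\vdash\delta_D$. For zero $D$, it supplies witnesses for $\varphi_T(\theta\bar x)$, and hence a proof of $\delta_D\vdash$. For an expansion with sides $D'$ and $D''$, a cut on $\varphi_T(\bar u)$ and replacement of equals prove $\delta_D\vdash\delta_{D'},\delta_{D''}$. All these proofs have polynomial size. Cuts then give $\delta_D\vdash$ for each line in turn, and finally $\varphi_S(x,y)\vdash$. ∎

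The next proposition adapts Gentzen's cut elimination.

**Proposition 4.4 (Elimination).** If a binary slice $S$ has a refutation of any level with $\ell$ expansions, then it has a binary certificate of size $(|S|\cdot\mathrm{tw}(2\ell+1))^{O(1)}$.

*Proof.* Unfold the refutation into a tree of expansions with zero leaves. It has height at most $\ell$ and uses at most $\ell$ expansion slices. Let $T$ be a largest one that is not embedded in $S$. Then $T$ is embedded in no expansion slice. Hence $\overline T$ labels no arc of a slice embedded in a draft of the tree.

We show by induction that a subtree of height $h$ can be replaced by one of height at most $2^h-1$ that uses only the other expansion slices. The only case to consider is a root $D$ expanded by $T$ at $\bar u$. Let $\pi^+$ and $\pi^-$ be the new trees for its two sides.

Carry out the expansions of $\pi^-$ starting from $D$. For each resulting leaf $E$, the draft $E+\overline T(\bar u')$ is zero, where $\bar u'$ is the image of $\bar u$. The witnessing morphism lands in $E$, because its domain has no arc labelled $\overline T$. So either $E$ is zero, or some morphism $T\to E$ sends the ports to $\bar u'$. In the second case there is a morphism $D\oplus_{\bar u}T\to E$, and Lemma 3.1(2) lets us continue with $\pi^+$. The total height is at most $2(2^{h-1}-1)$.

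After at most $\ell$ rounds, all expansion slices are embedded in $S$. Since $\ell\le\mathrm{tw}(\ell)$, the height is at most $\mathrm{tw}(2\ell)$. There are thus fewer than $\mathrm{tw}(2\ell+1)$ expansions, each adding $O(|S|)$ symbols to a draft. ∎

### 4.3 Pairing and correctness

We now code lists by pairs, following the idea of Tarski and Givant [7]. Take fresh binary names $\mathit{dom},\mathit{hd},\mathit{tl}$. A *chain* for $u_1,\dots,u_j$ consists of nodes $w_1,\dots,w_{j+1}$ with arcs $\mathit{hd}(w_i,u_i)$ and $\mathit{tl}(w_i,w_{i+1})$ for $1\le i\le j$.

For drafts and slices whose names are binary, we define binary objects $D^\circ$ and $T^\circ$ by recursion. To form $D^\circ$:

- put a $\mathit{dom}$-loop on each node of $D$, and keep the arcs labelled by names;
- replace each arc $\overline T(u,v)$ of arity $2$ by $\overline{T^\circ}(u,v)$;
- replace each other arc $\overline T(\bar u)$ by a new chain for $\bar u$, with the loop $\overline{T^\circ}(w_1,w_1)$.

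To form $T^\circ$, translate its draft. If $T$ has arity $2$, keep its ports. Otherwise, add a new chain for the ports and use its node $w_1$ as both ports.

Let $P$ be the slice with ports $u,v$ and arcs $\mathit{hd}(w,u),\mathit{tl}(w,v)$. Consider the drafts
$$A_1=\{\overline P(u,v)\},\qquad A_2=\{\mathit{hd}(w,u),\mathit{hd}(w,v),\overline{\mathsf I}(u,v)\},\qquad A_3=\{\mathit{tl}(w,u),\mathit{tl}(w,v),\overline{\mathsf I}(u,v)\}.$$
Define $D^\sharp$ as $D^\circ$ with one more node $*$, carrying the three loops $\overline{A_i^\bullet}$. These loops say that pairs exist and that the projections are functional. For a binary slice $S$, the slice $S^\sharp$ keeps the ports of $S$. Its size is $O(|S|)$.

**Proposition 4.5 (Pairing).** Let $S$ be a binary slice. If $S^\sharp$ is null, so is $S$. A certificate for $S$ of size $m$ and any level gives a binary certificate for $S^\sharp$ of size $m^{O(1)}$.

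*Proof.* Suppose that $S$ is satisfied in a model with universe $M$. Take an infinite set $M'\supseteq M$ and keep the old relations. Interpret $\mathit{dom}$ as the identity on $M$, and $\mathit{hd},\mathit{tl}$ as the components of a bijection $M'\to M'\times M'$. By induction, for binary $T$ over the old names, the extension of $T^\circ$ in $M'$ equals that of $T$ in $M$. So $S^\sharp$ is satisfied.

Given a certificate, first use Lemma 3.1(3) to replace each name not occurring in $S$ by a label without names. Then replace each line $D$ by $D^\sharp$. A morphism $D\to E$ induces one $D^\sharp\to E^\sharp$, by sending the chain of an arc to the chain of its image. If $D$ is zero, so is $D^\sharp$: send the chain for the ports of $T$, if there is one, to the chain of the arc $\overline T(\theta\bar x)$. Thus settled drafts remain settled.

An expansion by $T$ of arity $2$ becomes an expansion by $T^\circ$. An expansion by $T$ at $u_1,\dots,u_j$, with $j\ne2$, is simulated in three stages, always continuing with the positive side.

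1. Start from $w_{j+1}=*$ and expand by $P$ at $(u_i,w_{i+1})$, for $i=j,\dots,1$. This builds a chain for $\bar u$. The negative sides are zero because of $A_1$.
2. Expand by $T^\circ$ at $(w_1,w_1)$. The negative side receives a morphism from $(D+\overline T(\bar u))^\sharp$, so it is settled.
3. There are now two chains starting at $w_1$. Identify their heads and tails, in order, by $2j$ expansions by $\mathsf I$. The negative sides are zero because of $A_2$ and $A_3$. The final draft receives a morphism from $(D\oplus_{\bar u}T)^\sharp$, so it is settled.

Listing the expanded drafts in reverse order gives $3j+1$ lines, each of size $O(|D|+|T|)$. ∎

We can now state the strengthened correctness theorem.

**Theorem 4.1 (Correctness).** Let $S$ be a binary basic slice.

- **(Sound)** If $S$ or $S^\sharp$ has a refutation, then $S$ is null.
- **(Complete)** If $S$ is null, then it has a binary refutation of width at most $2$. For some null $S$, width $1$ does not suffice.
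- **(Bounded)** If $S$ has a refutation of any level with $\ell$ expansions, then it has a binary refutation of width at most $2$ and size $(|S|\cdot\mathrm{tw}(2\ell+1))^{O(1)}$.
- **(Efficient)** Suppose that $S$ has a refutation of any level and size $m$, or that $\varphi_S(x,y)\vdash$ has an LK proof of size $m$. Then $S^\sharp$ has a binary refutation of width at most $2$ and size $m^{O(1)}$.

*Proof.* Soundness follows from Lemma 3.1 and Proposition 4.5. For the other three parts, binary certificates are given respectively by Lemma 4.1, by Proposition 4.4, and by Propositions 4.3 and 4.5. Apply Proposition 4.1 to them. Proposition 4.2 excludes width $1$. ∎

Refuting the slices of a null basic graph one after another recovers the completeness part of [1, Theorem 4.1].

## 5 Hard Inclusions

We next show that (Bounded) needs a tower of linear height, and that (Efficient) fails with $S$ in place of $S^\sharp$. Fix $k\ge2$. Constants in this section may depend on $k$, and sort indices are taken modulo $k+1$.

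We use binary names $p,q,f,a,s,e,t,t'$. The terms $C_0,\dots,C_k,N_0,\dots,N_k,Z$ are the intersections of $\mathsf I$ with further distinct names, and we read them as unary predicates. Informally, $p$ and $q$ are projections, $a$ is linkage, $C_i$ marks keys and $N_i$ marks numbers. Table 1 lists the *laws*.

| | Law | Reading |
|---|---|---|
| (A1) | $p^\smile;p\sqsubseteq\mathsf I,\quad q^\smile;q\sqsubseteq\mathsf I$ | projections are functional |
| (A2) | $a;N_i\sqsubseteq p^\smile;q$ | linked pairs exist |
| (A3) | $(a^\smile;C_0;a)\sqcap\dots\sqcap(a^\smile;C_k;a)\sqsubseteq a$ | shared keys give a link |
| (A4) | $C_i;a;N_i\sqsubseteq p^\smile;(q\sqcap(f;N_{i+1};s^\smile))$ | a key gives a successor |
| (A5) | $((a;p^\smile)\sqcap(a;q^\smile));f\sqsubseteq a$ | successors inherit links |
| (A6) | $(p;Z;a)\sqcap(q;s)\sqsubseteq t$ | adding $2^0$ |
| (A7) | $(((p;p^\smile)\sqcap(t;q^\smile));t)\sqcap(q;a)\sqsubseteq t'$ | adding $2^x$ twice |
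| (A8) | $(((p;s^\smile;p^\smile)\sqcap(q;q^\smile));t')\sqcap(p;a)\sqsubseteq t$ | adding $2^{x+1}$ |
| (A9) | $p^\smile;(t\sqcap(q;Z;\top))\sqsubseteq e$ | exponentiation |

*Table 1: The laws, for $0\le i\le k$.*

Let $J$ be the slice with nodes $w,c_1,\dots,c_k$, ports $(w,c_1)$, and arcs $a(c_i,c_j)$ and $M_i(w,c_i)$ for $1\le i,j\le k$, where
$$M_i:=\big(\mathsf I\sqcap(p;a;p^\smile)\sqcap(p;C_0;a;Z;N_0;q^\smile)\big);\big((p;a)\sqcap(p;a^\smile)\sqcap(q;a^\smile)\big);C_i.$$
For $k=2$ we write $J$ as the equivalent term $(M_1;(\mathsf I\sqcap a))\sqcap(M_2;(\mathsf I\sqcap a);(a\sqcap a^\smile))$.

Let $H_k$ be the intersection of $J$ with the terms $\overline{\top;(P\sqcap\overline Q);\top}$, one for each law $P\sqsubseteq Q$. Thus $H_k$ is a label in the language of [1], and $H_2$ is a relational term. For $n\ge1$, put $F_n:=q;e^n;\top$, where $e^n$ is the product of $n$ copies of $e$.

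Each side of a law, as well as $J$ and $F_n$, converts to a single slice whose arcs carry only names. We denote this slice by a hat, with $\hat r=[r]$ for a name. For a law $P\sqsubseteq Q$, form $V_{PQ}$ by adding $\overline{\hat Q}$ between the ports of $\hat P$, and then taking two new isolated nodes as ports.

The difference slice of $H_k\sqsubseteq F_n$ converts, through $n^{O(1)}$ labels, to a binary basic slice $S_n$ of size $O(n)$. It consists of $\hat J$ with the arcs $\overline{V_{PQ}}$ and $\overline{\hat F_n}$ between its ports.

A *derivation* is a sequence of labels, each obtained from the previous one by a single conversion or expansion, in any context. Its slices need not be basic. When counting its labels, we include all sublabels: operands, slices of graphs, and labels of arcs. Every derivation of [1], with its conversions written out, is a derivation of level $2$.

**Theorem 5.1 (Speed-up).** For each $k\ge2$, the inclusions $H_k\sqsubseteq F_n$ are valid, and the following hold.

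- **(Short)** $S_n$ has a refutation of level $k+1$ with $O(n)$ expansions and size $2^{O(n)}$.
- **(Long)** For all large $n$, every derivation of level $k$ that leads from $S_n$, or from the difference slice, to a zero graph contains at least $\mathrm{tw}(n-2)$ distinct labels.

We prove (Short) in 5.1; validity then follows by soundness. We prove (Long) in 5.2 and 5.3.

### 5.1 Short refutations

Let $B$ be the draft of $S_n$ without the arc $\overline{\hat F_n}$. It does not depend on $n$. It has nodes $c_0$ and $o$ with arcs $p(w,c_0)$ and $q(w,o)$. Write $\bar c=(c_0,\dots,c_k)$.

Consider an assignment satisfying $B$, and identify nodes with their values. The laws hold in the model. By (A1) and the definition of $J$, we have $Z(o)$, $N_0(o)$, and $C_i(c_i)$, $a(c_i,c_j)$, $a(c_i,o)$ for all $0\le i,j\le k$. So $o$ belongs to
$$\Omega:=\Big\{x:\ \bigvee_jN_j(x)\wedge\bigwedge_i a(c_i,x)\Big\}.$$

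Write $u\approx\langle x,y\rangle$ for $p(u,x)\wedge q(u,y)$, and $R(x,y,z)$ for $\exists u\,(u\approx\langle x,y\rangle\wedge t(u,z))$. By (A3), $a$ holds between any two members of $\Omega$. By (A2), pairs $\langle x,y\rangle$ and $\langle c_i,y\rangle$ exist for $x,y\in\Omega$. By (A4) and (A5), every member of $\Omega$ has an $s$-successor in $\Omega$. For members of $\Omega$, laws (A6)–(A9) now give
$$Z(x)\wedge s(y,z)\to R(x,y,z),$$
$$R(x,y,z)\wedge R(x,z,v)\wedge s(x,x')\to R(x',y,v),$$
$$R(x,o,z)\to e(x,z).$$

Call $Y\subseteq\Omega$ *inductive* if it contains the members of $\Omega$ satisfying $Z$ and is closed under $s$-successors within $\Omega$. For inductive $Y$, the first two implications show that
$$Y':=\{x\in\Omega:\ \neg\exists y\in Y\ \neg\exists z\in Y\ R(x,y,z)\}$$
is inductive. The third shows that each member of $Y'$ has an $e$-successor in $Y$.

To express this argument at level $k+1$, take a $(k+1)$-ary name $X$ and a unary name $U$. Put
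$$Y_X:=\{x\in\Omega:\ \exists u\,(u\approx\langle c_0,x\rangle\wedge X(u,c_1,\dots,c_k))\}.$$
Regarding $\bar c$ as variables, consider two formulas.

- $\Phi X(u,c_1,\dots,c_k)$ is $\exists c_0,x\,(u\approx\langle c_0,x\rangle\wedge x\in(Y_X)')$.
- $\mathrm{Inv}[X,U](\bar c)$ says that $Y_X$ is inductive and contained in $U$, as a conjunction of three negated existential statements.

A negated subformula $\neg\chi$ of these with more than $k+1$ free variables has, besides $\bar c$, at most two free variables $x,y$, both restricted to $\Omega$. Let $\pi$ be $u\approx\langle c_0,x\rangle\wedge u'\approx\langle c_1,y\rangle$, with $u,u'$ new. Replace $\neg\chi$ by
$$\exists u,u'\,\big(\pi\wedge\neg\exists c_0,c_1,x,y\,(\pi\wedge\chi)\big).$$
If $y$ is absent, pack only $c_0$ and $x$. The replacement is equivalent under our assumptions, since the pairs exist and the projections are functional. The new negation has only the free variables $u,u',c_2,\dots,c_k$, or $u,c_1,\dots,c_k$.

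Now read conjunction as gluing, quantification as dropping a port, and negation as complementation, with one port for each free variable. Both formulas become slices of level $k+1$, and hence labels by $T\mapsto T^+$. We have $Y_{\Phi X}=(Y_X)'$.

Let $E_U$ be the unary slice for $\exists z\,(e(x,z)\wedge U(z))$, and put $\Theta U:=E_U^+$. Let $X_0$ and $U_0$ be fixed labels of level $k+1$ that always hold. The argument above shows that the following drafts are null:
$$B+\mathrm{Inv}[X_0,U_0]^c(\bar c),$$
$$B+\mathrm{Inv}[X,U](\bar c)+\mathrm{Inv}[\Phi X,\Theta U]^c(\bar c),$$
$$B+\mathrm{Inv}[X,U](\bar c)+U^c(o).$$
By Lemma 4.1, they have certificates of level $k+1$, which do not depend on $n$.

Put $X_{i+1}=\Phi X_i$ and $U_{i+1}=\Theta U_i$. These labels have size $2^{O(i)}$. Substitute $X_i,U_i$ for $X,U$ in the second certificate, for each $i<n$, and substitute $X_n,U_n$ in the third.

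Starting from $S_n$, add by expansions the arcs $\mathrm{Inv}[X_i,U_i](\bar c)$ for $i=0,\dots,n$, and then $U_n(o)$. The certificates just obtained settle the negative sides. Next expand by $E_{U_{n-1}}$ at $o$, by $E_{U_{n-2}}$ at the new node, and so on. Each negative side is zero. The last positive side has an $e$-path of length $n$ from $o$, so it is zero because of $\overline{\hat F_n}$.

Append the expanded drafts, in reverse order, to the certificates. The result is a certificate for $S_n$ of level $k+1$, with $O(n)$ lines and size $2^{O(n)}$. Proposition 4.1 gives (Short). ∎

### 5.2 Frames and amalgamation

For the lower bound we need models of the laws that can be glued along any $k$ elements. Fix $n\ge2$. A *frame* consists of:

- a set of *points*, each a *key* or a *number*, and each with a *sort* in $\{0,\dots,k\}$;
- a reflexive symmetric relation on points, called *linkage*, and a partial operation $c\cdot x$;
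- on the numbers, a unary relation $Z$, binary relations $s,e$, ternary relations $R,R'$, and a *height* function $\rho$ into $\{0,\dots,n\}$.

A *clique* is a set of pairwise linked points. Write $x\sim_iy$ if some key of sort $i$ is linked to both $x$ and $y$. We require three conditions.

**(F1)** $c\cdot x$ is defined exactly when $c$ is a key, $x$ is a number, and they are linked and have the same sort $i$. It is then a number of sort $i+1$, it satisfies $s(x,c\cdot x)$, and it is linked to every point linked to both $c$ and $x$.

**(F2)** If $x\sim_iy$ for all $i$, then $x$ and $y$ are linked.

**(F3)** The tuples in $s,e,R,R'$ are cliques. Each implication below holds whenever its variables form a clique of numbers:
$$Z(x)\wedge s(y,z)\to R(x,y,z),\qquad R(x,y,z)\wedge R(x,z,v)\to R'(x,y,v),$$
$$s(x,x')\wedge R'(x,y,v)\to R(x',y,v),\qquad Z(y)\wedge R(x,y,z)\to e(x,z),$$
$$e(x,z)\to\rho(z)\ge\min(\rho(x)+1,n).$$

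**Example 5.1.** The *standard frame* has one key $c_i$ of each sort $i$, and the natural numbers, sorted by their residues modulo $k+1$. All points are linked, and $c\cdot x=x+1$ when defined. We take $Z=\{0\}$, and $s$ is the successor relation. The relations $R(x,y,z)$, $R'(x,y,z)$ and $e(x,z)$ mean $z=y+2^x$, $z=y+2^{x+1}$ and $z=2^x$. The height of $x$ is the largest $i\le n$ with $\mathrm{tw}(i)\le x$.

A frame $F$ gives a model $M(F)$. Its elements are the points and the pairs $\langle x,y\rangle$ in which $y$ is a number linked to the point $x$. The names $p,q$ denote the projections, $a$ denotes linkage, and $f$ sends $\langle c,x\rangle$ to $c\cdot x$ when this is defined. The names $t,t'$ relate $\langle x,y\rangle$ to $z$ when $R(x,y,z)$, respectively $R'(x,y,z)$, holds. The terms $C_i,N_i$ mark the keys and numbers of sort $i$, and $Z,s,e$ are as given. All other names are empty.

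**Lemma 5.1.** The laws hold in $M(F)$. If the left side of a law $P\sqsubseteq Q$ holds at $(u,v)$, then $\hat Q$ is satisfied there using only $u$, $v$ and possibly $\langle u,v\rangle$ and $u\cdot v$.

*Proof.* Laws (A1) and (A2) hold by construction. Law (A3) is (F2), and (A4) and (A5) follow from (F1).

For (A6)–(A9), it suffices by (F3) to check that the numbers involved form a clique. The components of a pair are linked, and so are the entries of a tuple in $s$, $R$ or $R'$. In the notation of (F3), this leaves only $x,z$ for (A6), $y,v$ for (A7), and $x',v$ for (A8). In each case the occurrence of $a$ in the law supplies that link.

Only (A2) and (A4) have inner nodes on the right. Their witnesses are $\langle u,v\rangle$ and, for (A4), also $u\cdot v$. ∎

For $X\subseteq M(F)$, let $X^{(0)}$ consist of the points in $X$ and the components of the pairs in $X$. Let $X^{(j+1)}$ be $X^{(j)}$ together with all defined products of its members. The *closure* of $X$ is $\bigcup_jX^{(j)}$. Call $X$ *$\lambda$-safe* if $X^{(\lambda)}$ has no number of height $n$.

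Suppose that $|X|\le k$. Each element contributes at most one key, and products are numbers. So *the closure has no key of some sort*. Successive products use keys of consecutive sorts, so at most $k$ can be taken in a row. Hence the closure is $X^{(k)}$, and its size is bounded in terms of $k$.

The *type* $\mathrm{tp}(\bar u)$ of a list of at most $k$ elements is the isomorphism class of its closure, equipped with all the frame data, the relations $\sim_i$ as computed in $F$, and the list $\bar u$ itself. The number $\tau$ of types is $n^{O(1)}$. A type determines which names and equalities hold between its entries, and the types of lists formed from these entries.

Call a type *safe* if its closure has no number of height $n$. For $\lambda\ge k$, a list of at most $k$ elements is $\lambda$-safe exactly when its type is safe.

**Lemma 5.2 (Amalgamation).** For $i=1,2$, let $X_i\subseteq M(F_i)$ be $(\lambda+k)$-safe, and let $\bar u_i$ be a list of at most $k$ elements of $X_i$. Suppose that $\mathrm{tp}(\bar u_1)=\mathrm{tp}(\bar u_2)$. Then both models embed in some $M(F)$, preserving types, so that $\bar u_1$ and $\bar u_2$ coincide and $X_1\cup X_2$ is $\lambda$-safe.

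*Proof.* Rename points so that the two lists coincide and $F_1\cap F_2$ is their common closure $K$. Let $F$ be the union of the two structures. No point of $F_1\setminus K$ is linked to a point of $F_2\setminus K$. So every clique lies in $F_1$ or in $F_2$, and (F1) and (F3) are inherited.

The relations $\sim_j$ do not change on $F_1$. Indeed, if a key in $F_2\setminus K$ witnesses $x\sim_jy$ for $x,y\in F_1$, then $x,y\in K$. As the types agree, $x\sim_jy$ already holds in $F_1$. The same applies to $F_2$. Consequently types are preserved, and (F2) holds for two points of the same $F_i$.

If $x\in F_1\setminus K$ and $y\in F_2\setminus K$, every key linked to both lies in $K$. Since $K$ has no key of some sort, (F2) holds vacuously. Thus $F$ is a frame.

Put $Y_i=X_i^{(k)}$, so that $K\subseteq Y_i$. Then $(Y_1^{(j)}\cup Y_2^{(j)})\cap F_i=Y_i^{(j)}$ for all $j$. Each product is taken within one $F_i$, so induction gives $(Y_1\cup Y_2)^{(j)}=Y_1^{(j)}\cup Y_2^{(j)}$. Therefore
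$$(X_1\cup X_2)^{(\lambda)}\subseteq X_1^{(\lambda+k)}\cup X_2^{(\lambda+k)},$$
which has no number of height $n$. ∎

### 5.3 Values of labels

We now assign to labels values that a short derivation must preserve. For $\lambda\ge k$ and a label $L$ of level $k$, the *value* $\|L\|_\lambda$ is a set of safe types of the arity of $L$. It is defined by recursion.

- For a name or constant, take the safe types in which it holds.
- Boolean operations act within the set of safe types. Converse exchanges the two entries. The value of a graph is the union of the values of its slices.
- A *$\lambda$-realization* of a slice $T$ is a map $g$ from its nodes to some $M(F)$, with $\lambda$-safe image, such that $\mathrm{tp}(g\bar u)\in\|L\|_\lambda$ for each arc $L(\bar u)$. The value $\|T\|_\lambda$ consists of the types of the port list under all $\lambda$-realizations.
- $L;K$ and $L\dagger K$ have the values of the slices given by (C3).

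Every zero slice has empty value. Otherwise a realization $g$, composed with the witness $\theta:T\to D$, would realize $T$. Then $\mathrm{tp}(g\theta\bar x)$ would lie in both $\|T\|_\lambda$ and $\|\overline T\|_\lambda$.

Let $\mathcal L$ be a finite set of labels of level $k$, closed under sublabels. Call $\lambda$ *stable* for $\mathcal L$ if $\|L\|_\lambda=\|L\|_{\lambda+k}$ for all $L\in\mathcal L$.

**Lemma 5.3 (Stability).** If $\mathcal L$ has $\sigma$ members, some $\lambda$ with $k\le\lambda\le k(\tau+1)^\sigma$ is stable for $\mathcal L$.

*Proof.* List $\mathcal L$ with sublabels first. Consider an interval of values of $\lambda$ on which the earlier labels have constant values. On it the value of the next label is monotone, because safety becomes stricter as $\lambda$ grows. More precisely, it decreases for a slice or a product, increases for $\dagger$, and is constant in the other cases. So it changes at most $\tau$ times.

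It follows that the sequence $k,2k,\dots,((\tau+1)^\sigma+1)k$ splits into at most $(\tau+1)^\sigma$ intervals on which all values are constant. One of them contains two consecutive terms. ∎

**Lemma 5.4 (Preservation).** Let $\lambda$ be stable for $\mathcal L$. A conversion or expansion between members of $\mathcal L$ preserves the value at $\lambda$.

*Proof.* Values are compositional, so we may ignore the context. If every node of a slice is a port, its value consists of the safe types that satisfy its arcs and the equalities between its ports. Thus (C1) and (C2) preserve values by Boolean algebra, and (C3) does so by definition.

For the remaining rules we use two facts about a slice $S$ whose arc labels are in $\mathcal L$, and a slice $T\in\mathcal L$.

1. A $\lambda$-realization of $S\oplus_{\bar u}T$ induces $\lambda$-realizations of $S$ and $T$.
2. If $g$ is a $(\lambda+k)$-realization of $S$ with $\mathrm{tp}(g\bar u)\in\|T\|_{\lambda+k}$, then $S\oplus_{\bar u}T$ has a $\lambda$-realization with the same port type as $g$.

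The first fact is immediate. For the second, choose a $(\lambda+k)$-realization $h$ of $T$ whose ports have type $\mathrm{tp}(g\bar u)$, and apply Lemma 5.2 to the images of $g$ and $h$. The two maps then agree on identified nodes, so they define a map on the gluing, with $\lambda$-safe image. It respects all arcs, because types are preserved and arc labels have the same values at $\lambda$ and $\lambda+k$.

Consider an expansion of $S\in\mathcal L$ by $T$. The values of both sides are contained in $\|S\|_\lambda$, using fact 1 for the positive side. Conversely, by stability, each type in $\|S\|_\lambda$ comes from a $(\lambda+k)$-realization $g$. If $\mathrm{tp}(g\bar u)\in\|T\|_{\lambda+k}$, fact 2 applies. Otherwise $g$ is a $\lambda$-realization of the negative side.

For (C4), fact 1 again gives one inclusion. For the other, each type in $\|S+G(u,v)\|_\lambda$ comes from a $(\lambda+k)$-realization. Under it, the type of $(u,v)$ lies in $\|T\|_{\lambda+k}$ for some $T\in G$, and fact 2 applies. ∎

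**Lemma 5.5.** If $k\le\lambda<\mathrm{tw}(n)$, then $\|S_n\|_\lambda\ne\emptyset$.

*Proof.* For a slice whose arcs carry only names, a realization is just a satisfying assignment with $\lambda$-safe image. An $e$-path of length $n$ ends at height $n$, by (F3). Hence $\|\hat F_n\|_\lambda=\emptyset$.

A realization of $V_{PQ}$ would give a pair $(u,v)$ at which $P$ holds, with a safe type outside $\|\hat Q\|_\lambda$. By Lemma 5.1, $\hat Q$ is satisfied at $(u,v)$ by a set with the same closure as $\{u,v\}$. This set is $\lambda$-safe, a contradiction. Hence $\|V_{PQ}\|_\lambda=\emptyset$.

So the complemented arcs of $S_n$ admit all safe types, and it remains to realize $\hat J$. In the standard frame, $\hat J$ is satisfied within $X=\{c_0,\dots,c_k,0,\langle c_0,0\rangle\}$. The numbers in $X^{(\lambda)}$ are $0,\dots,\lambda$, and none has height $n$. ∎

*Proof of (Long).* Given a derivation with $m$ distinct labels, let $\mathcal L$ consist of these and the labels in our conversion of the difference slice to $S_n$. It has $\sigma\le m+n^{O(1)}$ members. Take $\lambda$ from Lemma 5.3. By Lemma 5.4, $S_n$ has the same value as the final zero graph, namely $\emptyset$. Lemma 5.5 then gives
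$$\mathrm{tw}(n)\le\lambda\le k(\tau+1)^\sigma.$$
Since $\tau=n^{O(1)}$, we obtain $\sigma\ge\mathrm{tw}(n-1)/O(\log n)$. Thus $m\ge\mathrm{tw}(n-2)$ for large $n$. ∎

**Corollary 5.1.** The sequents $\varphi_{S_n}(x,y)\vdash$ have LK proofs of size $2^{O(n)}$, and the slices $S_n^\sharp$ have binary refutations of size $2^{O(n)}$. Hence refutations of the unmodified slice, at any fixed level, do not simulate LK with an elementary increase in size.

*Proof.* Combine Theorem 5.1 with Proposition 4.3 and Theorem 4.1. ∎

**Corollary 5.2.** (Long) still holds if derivations may also rewrite, in any context, substitution instances of finitely many fixed valid equivalences between labels of [1].

*Proof.* For each equivalence, fix derivations of zero graphs from its two difference slices. Add to $\mathcal L$ the labels in the corresponding instances of these derivations. There are $m^{O(1)}$ instances, each contributing boundedly many labels.

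Substitution preserves the rules, except that the rule for $\overline r$ now replaces $\overline L$ by $\overline{[L]}$, which also preserves values. So both difference slices of each instance have empty value, and the new steps preserve values. The preceding estimate, with $\sigma\le(m+n)^{O(1)}$, still gives $m\ge\mathrm{tw}(n-2)$ for large $n$. ∎

## 6 Hypotheses

The results on width and efficiency extend to reasoning from hypotheses. Let $\Gamma$ be a set of binary basic slices, each assumed to be empty. As in [1], a draft is *$\Gamma$-erasable* if it receives a morphism from a member of $\Gamma$. A *$\Gamma$-refutation* may end with erasable slices as well as zero ones, and its width counts only slices that are neither. Put $\Gamma^\circ=\{T^\circ:T\in\Gamma\}$, with the three pairing names fresh for $\Gamma$ as well.

**Theorem 6.1 (Hypotheses).** For a binary basic slice $S$, the following are equivalent.

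1. $S$ is empty in every model in which all members of $\Gamma$ are empty.
2. $S$ has a binary $\Gamma$-refutation of width at most $2$.
3. $S^\sharp$ has a binary $\Gamma^\circ$-refutation of width at most $2$.

Moreover, suppose that $\varphi_S(x,y)\vdash$ has an LK proof of size $m$ from initial sequents $\varphi_T(u,v)\vdash$ with $T\in\Gamma$. Then the refutation in 3 can be taken of size $m^{O(1)}$.

*Proof.* Count erasable drafts as settled. Erasability is preserved along morphisms, so the proof of Proposition 4.1 applies with "zero or erasable" in place of "zero".

For $1\Rightarrow2$, repeat the proof of Lemma 4.1 with the countably many slices embedded in $S$ or in members of $\Gamma$. An assignment satisfying some $T\in\Gamma$ in the resulting model would be a morphism $T\to\Sigma$, making some $D_i$ erasable. So the model satisfies the hypotheses.

For $2\Rightarrow3$, use the translation in Proposition 4.5. It sends $\Gamma$-erasable drafts to $\Gamma^\circ$-erasable ones.

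For $3\Rightarrow1$, enlarge a counter-model as in that proposition. All members of $\Gamma^\circ$ are empty in the new model, so no erasable draft is satisfied there. Yet $S^\sharp$ is satisfied, and each expansion of a satisfied draft has a satisfied side.

For the size bound, the drafts that Proposition 4.3 assigns to the new initial sequents are erasable. Propositions 4.5 and 4.1 then apply as above. ∎

This strengthens Theorem 5.1 of [1].

## 7 Conclusion

We close by comparing these results with earlier work. The calculus of [1] is complete with two open slices, but not with one. Its restriction to binary labels can cost a tower of exponentials in size, and every fixed arity has the same defect. Starting from $S^\sharp$ removes this cost while keeping the rules.

Statman [10] and Orevkov [11] separated proofs with cut from cut-free proofs, and Buss [12] sharpened such bounds in terms of formula depth. Our short refutations use the shortening argument from this line of work. The lower bound requires a different argument, because the weaker calculus still has cuts of any depth, with any number of quantified variables. It combines free amalgamation, a standard construction of model theory, with the stability lemma.

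Hirsch, Hodkinson and Maddux [14] study how the number of variables affects provability. Here all levels prove the same binary inclusions, and the difference is in size. Uezato and Nakamura [9] prove an exponential gap between three-variable formulas and relational terms, which concerns the size of expressions rather than proofs.

The other ingredients have familiar sources. Binary slices correspond to Jónsson's Q-operations (see [15]). Reducing arity by pairing comes from Tarski and Givant [7], and Nakamura [8] gives a linear-size translation into the calculus of relations that preserves validity. Proposition 4.5 adds a polynomial translation of proofs into the rules of [1]. Accumulating earlier lines as lemmas is known from Krajíček's simulation of Frege proofs by tree-like ones [16], and bounded nesting of case splits has been studied for propositional logic [17].

Veloso and Veloso conjectured that their calculus has about the same complexity as other graph calculi [1, Section 6]. We do not decide this for the binary calculi they cite. Theorem 5.1 shows that the conjecture does not extend to expansions of higher arity, as in [2].

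Our upper bounds start from a basic slice, so they exclude the cost of conversion. Our lower bound counts distinct labels, and makes no claim about the number of steps.
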